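\documentclass[11pt,leqno]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}[lem]{Theorem}
\newtheorem*{rk}{Remark}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\om}{\omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\inc}{\subseteq}
\newcommand{\geor}{{\rm ge}^{\rm or}}
\newcommand{\gese}{{\rm ge}^{\rm se}}
\newcommand{\ada}{{\rm ada}}
\newcommand{\non}{{\rm non}}
\newcommand{\tn}[1]{\|#1\|_{\bT}}

\title{Adaptive Estimation of Linear Functionals\\
with Log-Concave Observation Errors}
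\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a linear functional is estimated over a symmetric and convex model set from exact observations,
choosing the observations adaptively does not reduce the worst-case error.
This note asks whether the same holds under random noise for the performance measure of Foucart and Paouris,
in which the worst case is taken after the noise has been drawn.
Monte Carlo methods are useless for this measure, and yet the answer is negative.
For every nondegenerate log-concave noise vector,
the largest factor that adaptivity can gain with $m$ observations is of exact order $m^{3/2}$.
For Hilbert balls and Gaussian noise, it is of exact order $m^{1/2}$.
Moreover, matching $m$ adaptive observations may take almost $m^2$ nonadaptive ones.
\end{abstract}

\section{Introduction}

Two classical facts govern the estimation of a linear functional over a symmetric and convex set from exact data:
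``linear recovery maps are optimal'' and ``adaptivity does not help''.
They are due to Smolyak and Bakhvalov, see \cite{Bak},
and they persist when the observation errors range over a symmetric and convex set, see \cite{PlaBook}.
For random errors, the first fact was examined by Donoho \cite{Don}
and then, with a new performance measure, by Foucart and Paouris \cite{FP}.
This note examines the second fact for that measure.

A \emph{problem} consists of a separable Banach space $F$ together with:
\begin{itemize}
\item a model set $\cK \inc F$, which is symmetric, convex, closed, and bounded;
\item a quantity of interest $Q \in F^*$;
\item a nonempty dictionary $\cD \inc F^*$ of functionals that may be observed.
\end{itemize}
An \emph{adaptive scheme} with $m$ observations acquires an unknown $f \in \cK$ through
$$
y_j = \la_j^y(f) + e_j, \qquad j=1,\ldots,m,
$$
where $e \in \bR^m$ is a random vector and $\la_j^y \in \cD$ depends only on $y_1,\ldots,y_{j-1}$.
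It then returns an estimate $\Delta(y)$ of $Q(f)$.
The maps $y \mapsto \la_j^y(f)$ and $\Delta$ are assumed to be Borel.
In short, $y = y(f,e)$ is the unique solution to $y = \La_y f + e$.
The scheme is \emph{nonadaptive} if $\La_y$ does not depend on $y$.
For $p \in [1,\infty)$, its performance is measured by\footnote{The function $W$ is universally measurable, because its strict superlevel sets are analytic.}
$$
\geor_p = \big( \bE [ W(e)^p ] \big)^{1/p},
\qquad \mbox{where} \qquad
W(e) = \sup_{f \in \cK} \big| Q(f) - \Delta(y(f,e)) \big|.
$$
This is the global recovery error proposed in \cite{FP}.
Exchanging expectation and supremum gives the error $\gese_p$ that is customary in statistics.
We write $\ada_p(m)$ and $\non_p(m)$ for the infima of $\geor_p$ over adaptive and over nonadaptive schemes.
The \emph{maximal gain} $\Gamma_p(e)$ is the smallest constant such that
$$
\non_p(m) \le \Gamma_p(e) \times \ada_p(m) \qquad \mbox{for every problem}.
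$$
It is denoted by $\Gamma_p^{\rm Hil}(e)$ when $\cK$ is required to be the unit ball of a Hilbert space.

The closest earlier result is Plaskota's \cite{Pla}.
He showed that adaptivity can help considerably for the statistical error,
because an adaptive scheme can use the noise as a random seed and simulate a Monte Carlo method.
Within the randomized setting itself, gains from adaptivity were found by Heinrich \cite{Hei},
and their possible size for unrestricted dictionaries is studied in \cite{KNU,KW}.
In all these works, $f$ is fixed before the randomness is drawn.
For $\geor_p$, the worst $f$ is selected afterwards, so a random seed has no value:
a randomized scheme is never better than its best deterministic realization.
In particular, if $e=0$, adaptivity and randomization together gain nothing.
One could therefore expect that $\geor_p$ restores Bakhvalov's theorem, at least up to a constant.

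We show that it does not, and we determine by how much it fails.
Precisely (Theorem \ref{ThmMain}),
for every mean-zero log-concave $e \in \bR^m$ with invertible covariance matrix,
$$
\Gamma_p(e) \asymp m^{3/2},
\qquad \mbox{and, if $e$ is Gaussian,} \qquad
\Gamma_p^{\rm Hil}(e) \asymp m^{1/2},
$$
with constants depending only on $p$.
For $\gese_p$, by contrast, the maximal gain over a fixed choice of observations is already infinite when $m=2$.
We also show (Theorem \ref{ThmMore}) that a gain of order $m^2/(M \ln^2 m)$ is possible
against nonadaptive schemes that use $M \ge m$ observations.

The gain has the following source.
At a fine scale, the entries of $e$ are equidistributed modulo one, and no choice of $f$ can alter this.
After a first batch of observations,
an adaptive scheme can arrange that the only remaining ambiguity is a direction along which equidistribution would be destroyed.

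The theorems are proved in Section \ref{SecMain}.
Section \ref{SecBG} gathers the tools for the upper bounds,
and Section \ref{SecOne} treats the one-parameter problem behind the lower bounds.
The letters $c,C$ denote positive absolute constants and $c_p,C_p$ positive constants depending only on $p$.
Their values may change from line to line.

\section{Background Information}
\label{SecBG}

\subsection{Two facts about log-concave random vectors}

Let $e \in \bR^m$ be a mean-zero log-concave random vector with invertible covariance matrix $\Sigma$.
By Borell's lemma (see \cite[Lemma 1]{FP}),
\begin{equation}
\label{Borell}
c \, \|\Sigma^{1/2} a\|_2 \le \big( \bE [ |\langle a,e \rangle|^p ] \big)^{1/p} \le C_p \, \|\Sigma^{1/2} a\|_2,
\qquad a \in \bR^m, \quad p \ge 1.
\end{equation}
For $\delta>0$ and an independent standard Gaussian vector $G$, set $e^\delta = e + \delta \Sigma^{1/2} G$.
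This vector has a density $\exp(-V)$, where $V$ is smooth and convex with bounded Hessian.
Its law tends to that of $e$ in total variation as $\delta \to 0$.
The next estimate is crude, the sharp order being $m$ by \cite{EGT}, but it suffices here and has a short proof.

\begin{lem}
\label{LemScore}
The quantity $P = \bE \big[ \| \Sigma^{1/2} \nabla V(e^\delta) \|_2 \big]$ satisfies $P \le C m^{3/2}$.
If $e$ is Gaussian, then $P \le m^{1/2}$.
\end{lem}

\begin{proof}
After a linear change of variables, $\Sigma$ is the identity, and the Gaussian case is immediate.
In general, write $X = e^\delta$.
The convex set $\{ \bE[\varphi(X) X] : |\varphi| \le 1 \}$ has support function $\bE |\langle X, \cdot \rangle|$,
so it contains a ball of radius $c$ about the origin by \eqref{Borell}.
Given a unit vector $\theta$, subtracting a constant therefore yields $\varphi$ with
$|\varphi| \le 2$, $\bE[\varphi(X)] = 0$, and $\bE[\varphi(X) X] = c \theta$.
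By convexity, $D(x',x) = V(x') - V(x) - \langle \nabla V(x), x'-x \rangle$ is nonnegative.
With $A = \bE[\varphi(X) V(X)]$, it follows that
$$
\big| A - c \langle \nabla V(x), \theta \rangle \big| = \big| \bE[\varphi(X) D(X,x)] \big| \le 2 \, \bE[D(X,x)],
\qquad x \in \bR^m.
$$
Integration by parts gives $\bE[\nabla V(X)] = 0$ and $\bE \langle \nabla V(X),X \rangle = m$.
Integrating the last display against the law of $X$, we obtain $\bE |A - c\langle \nabla V(X),\theta \rangle| \le 2m$.
Hence $|A| \le 2m$ and $\bE |\langle \nabla V(X),\theta \rangle| \le 4m/c$.
Averaging over the unit sphere gives the result.
\end{proof}

\subsection{Linear recovery from fixed observations}

For an observation map $\La \in \cD^m$, define
$$
r(\La) = \sup \big\{ Q(h) : h \in \cK, \ \|\Sigma^{-1/2} \La h\|_2 \le 1 \big\}.
$$
Smolyak's theorem for deterministic errors in an ellipsoid (see \cite[Proposition 6]{FP}) states that
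$$
\min_{a \in \bR^m} \Big\{ \sup_{f \in \cK} |Q(f) - \langle a, \La f \rangle| + \|\Sigma^{1/2} a\|_2 \Big\} = r(\La).
$$
As in \cite[Lemma 11]{FP}, the triangle inequality and \eqref{Borell} then show that
the nonadaptive scheme made of $\La$ and the linear map $\langle a, \cdot \rangle$, with $a$ a minimizer, satisfies
\begin{equation}
\label{LinUB}
\geor_p \le C_p \, r(\La).
\end{equation}

\subsection{Rounding a convex set one coordinate at a time}

We need a version of John's theorem for a set whose coordinates are revealed successively,
earlier decisions being final.
Each step is the minimax argument used by Kiefer and Wolfowitz \cite{KieWol}
to design an experiment for a single regression coefficient.
Below, $\cB_2^n$ is the Euclidean unit ball, and compact sets carry the Hausdorff metric.

\begin{lem}
\label{LemRound}
Let $\cC_n \inc \bR^n$ be symmetric, convex, and compact, and let $\cC_j$ be its projection on the first $j$ coordinates.
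There is a lower triangular matrix $B$, whose $j$th row is a Borel function of $\cC_j$ alone, such that
\begin{equation}
\label{Round}
B \cB_2^n \inc \alpha \, \cC_n \qquad \mbox{and} \qquad \cC_n \inc \alpha \, B \cB_2^n
\end{equation}
with $\alpha = \sqrt{n}$.
Within the class of (possibly degenerate) ellipsoids, one can take $\alpha = 1$.
\end{lem}

\begin{proof}
For an ellipsoid $G^{1/2} \cB_2^n$, take the Cholesky factor of $G$.
In general, consider the compact sets $\cM_j = {\rm conv} \{ v v^\top : v \in \cC_j \}$.
Starting from empty matrices, we construct $S_j \in j \cM_j$ and lower triangular $B_j$, with leading block $B_{j-1}$, such that
\begin{equation}
\label{Induction}
B_j B_j^\top \preceq S_j \qquad \mbox{and} \qquad \cC_j \inc B_j [-1,1]^j .
\end{equation}

Since $\cC_j$ projects onto $\cC_{j-1}$, some $S' \in (j-1) \cM_j$ has leading block $S_{j-1}$.
For $u$ in the hyperplane $H = \{u \in \bR^j: u_j = 1\}$ and $A \in \cM_j$,
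the function $u^\top (S'+A) u$ is convex in $u$ and affine in $A$.
Its maximum over $A$ is the square of a seminorm, so it attains its minimum on $H$.
By the minimax theorem, there is a saddle point $(u,A)$.
Set $S_j = S'+A$ and $\sigma = (u^\top S_j u)^{1/2}$.
The saddle point conditions read
$$
S_j u = (0,\ldots,0,\sigma^2)^\top
\qquad \mbox{and} \qquad
\max_{v \in \cC_j} \langle u,v \rangle^2 = u^\top A u \le \sigma^2 .
$$
Let $E$ be the identity matrix with its last row replaced by $u^\top$, and set $B_j = E^{-1} {\rm diag}(B_{j-1},\sigma)$.
The first condition gives $E S_j E^\top = {\rm diag}(S'',\sigma^2)$,
where $S'' \succeq S_{j-1}$ is the leading block of $S_j$.
The second gives $E \cC_j \inc \cC_{j-1} \times [-\sigma,\sigma]$.
This proves \eqref{Induction}.
The requirements on $(S',A,u)$ are closed jointly with $(\cC_j,S_{j-1})$,
so a Borel choice exists by \cite[Theorem 18.18]{Kec}.

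For $B = B_n$, we have $\|B^\top w\|_2^2 \le w^\top S_n w \le n \max_{v \in \cC_n} \langle v,w \rangle^2$ for all $w$,
which is the first inclusion in \eqref{Round}.
The second follows from $[-1,1]^n \inc \sqrt{n} \, \cB_2^n$.
\end{proof}

\section{The One-Parameter Problem}
\label{SecOne}

Let $\bT = \bR/\bZ$, with its uniform probability measure, and let $\tn{t}$ be the distance from $t$ to $\bZ$.
All our schemes extract one bit from a real number by the rule
$$
\beta(t) = 0 \ \mbox{ if } \tn{t} \le 1/8, \qquad \beta(t) = 1 \ \mbox{ if } \tn{t} > 1/8 .
$$
In this section, we recover $t \in \bT$ from $x + t \om$,
where $x \in \bT^k$ is unknown but typical and the known word $\om \in \{0,1\}^k$ was read from a perturbation of $x$.
The error bound has to depend on $x$ only.

Call a finite family of points of $\bT$ \emph{spread} if every point of $\bT$ lies within $1/16$ of one of them.
It is enough for this to meet each of $16$ equal arcs covering $\bT$.
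Hence $b$ independent uniform points satisfy
\begin{equation}
\label{Spread}
\bP[\mbox{not spread}] \le 16 \, (15/16)^b,
\end{equation}
which is less than $0.03$ for $b=100$.
Now let $k = 100 \kappa$ and divide $\{1,\ldots,k\}$ into $\kappa$ consecutive blocks of length $100$.
Call $x \in \bT^k$ \emph{regular} if at least half of its blocks are spread.
With $S(x) = \sum_j \exp(2 \pi {\rm i} x_j)$, define
$$
\rho_k(x) = \min \Big\{ \frac12, \frac{600 (|S(x)|+1)}{k} \Big\} \ \mbox{ if $x$ is regular},
\qquad \rho_k(x) = \frac12 \ \mbox{ otherwise}.
$$
For uniform $x$, Hoeffding's inequality applies to the number of spread blocks and to the real and imaginary parts of $S(x)$.
It yields
\begin{equation}
\label{Tail}
\bP[\rho_k(x) > t] \le C \exp(-c k t^2) \quad \mbox{for all } t>0,
\qquad \mbox{hence} \qquad \|\rho_k\|_{L_p} \le C_p \, k^{-1/2}.
\end{equation}

\begin{lem}
\label{LemPhase}
Let $c_0 = 10^{-4}$.
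Suppose that $x,a,b \in \bR^k$ and $\om \in \{0,1\}^k$ satisfy
\begin{equation}
\label{Budget}
\om_j = \beta(x_j + \om_j a_j + b_j) \ \mbox{ for all } j,
\qquad
\sum_{j=2}^k |a_j - a_{j-1}| + \sum_{j=1}^k |b_j| \le c_0 k .
\end{equation}
Let $v = x + t \om + \xi$ with $t \in \bR$ and $\|\xi\|_1 \le 1/(2\pi)$.
Then the smallest minimizer $\hat t$ of $s \mapsto |S(v - s \om)|$ over $[-1/2,1/2]$ satisfies
$$
\tn{\hat t - t} \le \rho_k(x).
$$
\end{lem}

\begin{proof}
We may assume that $x$ is regular and that $|S(x)| \le k/1200$, since $\rho_k(x) = 1/2$ otherwise.

We first show that $\om$ has many zeros.
Call a block quiet if the variation of $a$ and the $\ell_1$-norm of $b$ inside it add up to at most $1/16$.
Since $c_0 k = \kappa/100$, at most $16\kappa/100$ blocks fail to be quiet.
Thus at least $\kappa/3$ blocks are both spread and quiet.
Such a block, with first index $i$, contains some $j$ with $\tn{x_j + a_i} \le 1/16$.
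Then $\tn{x_j + a_j + b_j} \le 1/8$, which rules out $\om_j = 1$.
So $\om$ has at least $\kappa/3$ zeros.

If $\om_j = 0$, then $\tn{x_j + b_j} \le 1/8$, and therefore $\cos(2 \pi x_j) \ge 1/\sqrt{2} - 2 \pi |b_j|$.
It follows that
$$
\sum_{j: \, \om_j = 0} \cos(2 \pi x_j) \ge \frac{\kappa}{3 \sqrt{2}} - \frac{2 \pi \kappa}{100} \ge \frac{\kappa}{6} = \frac{k}{600}.
$$
Consequently, the complementary sum $S_1 = \sum_{j: \, \om_j = 1} \exp(2 \pi {\rm i} x_j)$ satisfies
$|S_1| \ge k/600 - |S(x)| \ge k/1200$.

Finally, put $s = t - \hat t$.
By periodicity, $\hat t$ is a minimizer over $\bR$, so $|S(x + s \om + \xi)| \le |S(x+\xi)|$.
Removing $\xi$ changes each side by at most $1$.
We conclude from
$$
4 \tn{s} \, \frac{k}{1200} \le |\exp(2 \pi {\rm i} s) - 1| \, |S_1| = |S(x+s\om) - S(x)| \le 2 |S(x)| + 2 .
\qedhere
$$
\end{proof}

Note that \eqref{Budget} restricts the variation of $a$ but not its size.
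This is what will separate the exponent $3/2$ from the exponent $1/2$.

\section{The Main Result}
\label{SecMain}

We can now state and prove the result announced in the introduction.

\begin{thm}
\label{ThmMain}
Let $p \in [1,\infty)$ and let $e \in \bR^m$ be a mean-zero log-concave random vector with invertible covariance matrix.
Then
$$
c_p \, m^{3/2} \le \Gamma_p(e) \le C_p \, m^{3/2}.
$$
If $e$ is Gaussian, then
$$
c_p \, m^{1/2} \le \Gamma_p^{\rm Hil}(e) \le C_p \, m^{1/2}.
$$
The upper bounds hold even if nonadaptive schemes must use linear recovery maps.
Both lower bounds hold for every random vector $e$ with a density.
\end{thm}

The upper bounds follow from \eqref{LinUB} and Lemma \ref{LemUpper} below, since $\geor_1 \le \geor_p$.
The lower bounds are Lemmas \ref{LemHil} and \ref{LemTree}, which rest on a common construction (Lemma \ref{LemBuild}).

\begin{lem}
\label{LemUpper}
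Let $e \in \bR^m$ be mean-zero and log-concave with invertible covariance matrix.
Every adaptive scheme satisfies
$$
\inf_{y \in \bR^m} r(\La_y) \le C \, m^{3/2} \, \geor_1 .
$$
If $\cK$ is a Hilbert ball and $e$ is Gaussian, then $m^{3/2}$ can be replaced by $m^{1/2}$.
\end{lem}

\begin{proof}
We may assume that $\geor_1$ is finite.
Fix $\eps > 32 \, \geor_1$, so that $\bP[W(e) \ge \eps] \le 1/32$,
and then fix $\delta>0$ such that $\bP[W(e^\delta) \ge \eps] \le 1/16$.

Set $n = m+1$ and let $\cC_n(y)$ be the closure of $\{ (\La_y f, Q(f)) : f \in \cK \}$.
Let $B(y)$ be the matrix given by Lemma \ref{LemRound},
with $\alpha = \sqrt{n}$ in general and $\alpha = 1$ for a Hilbert ball.
Write $B'(y)$ for its first $m$ rows and $w(y)^\top$ for its last row.
The $j$th row of $B'(y)$ depends only on $y_1,\ldots,y_{j-1}$.
Thus, given a standard Gaussian vector $g \in \bR^n$ independent of $e^\delta$, we can define a random vector $y$ recursively by
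$$
y = s B'(y) g + e^\delta, \qquad \mbox{where } s = \frac{1}{5 \alpha \sqrt{n}}.
$$
Set $X = s \langle w(y),g \rangle - \Delta(y)$.

If $\|g\|_2 \le 4 \sqrt{n}$, then $s B(y) g$ belongs to $(4/5) \, \cC_n(y)$, hence to the relative interior of $\cC_n(y)$.
It is therefore equal to $(\La_y f,Q(f))$ for some $f \in \cK$.
For this $f$, we have $y = y(f,e^\delta)$, and so $|X| \le W(e^\delta)$.
The element $f$ depends on the noise, which the definition of $\geor$ permits.
Since $\bP[\|g\|_2 > 4\sqrt{n}] \le 1/16$, we obtain $\bP[|X| \ge \eps] \le 1/8$.

For fixed $g$, the map $e^\delta \mapsto y$ translates each coordinate by a function of the preceding ones,
so it preserves Lebesgue measure.
The conditional density of $g$ given $y$ is thus proportional to
\begin{equation}
\label{Posterior}
\exp \big( - \|g\|_2^2/2 - V(y - s B'(y) g) \big).
\end{equation}
Denote the corresponding probability and expectation by $\bP_y$ and $\bE_y$.
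By Markov's inequality, the two conditions
$$
\bP_y[|X| < \eps] \ge 1/2
\qquad \mbox{and} \qquad
\bE_y \big[ \| \Sigma^{1/2} \nabla V(e^\delta) \|_2 \big] \le 2P
$$
fail with probabilities at most $1/4$ and $1/2$.
We fix a vector $y$ for which both hold.

Let $h \in \cK$ satisfy $\|\Sigma^{-1/2} \La_y h\|_2 \le 1$ and $Q(h) > 0$.
By \eqref{Round}, we have $(\La_y h,Q(h)) = B(y) u$ for some $u$ with $\|u\|_2 \le \alpha$.
The logarithmic derivative of \eqref{Posterior} in the direction $u$ is $-Z$, where
$$
Z = Z_1 - Z_2, \qquad Z_1 = \langle u,g \rangle, \qquad Z_2 = s \langle \La_y h, \nabla V(e^\delta) \rangle .
$$
In particular, $\bE_y[Z] = 0$.
The Brascamp--Lieb inequality \cite{BL} says that a density equal to the standard Gaussian one times a log-concave function
has covariance matrix at most the identity.
Hence
$$
\bE_y |Z| \le \bE_y \big| Z_1 - \bE_y[Z_1] \big| + 2 \, \bE_y |Z_2| \le \alpha + 4 s P .
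$$
We now integrate by parts, as in the Bayesian Cram\'er--Rao inequality.
The derivative of $X$ in the direction $u$ is $s Q(h)$.
With $\psi(t) = \max\{-\eps,\min\{t,\eps\}\}$, we get
$$
\frac{s Q(h)}{2} \le s Q(h) \, \bP_y[|X| < \eps] = \bE_y[Z \psi(X)] \le \eps \, (\alpha + 4 s P).
$$
Taking the supremum over $h$ gives $r(\La_y) \le 2 \eps \, (5 \alpha^2 \sqrt{n} + 4P)$.
It remains to apply Lemma \ref{LemScore} and to let $\eps$ decrease to $32 \, \geor_1$.
\end{proof}

For the lower bounds, it is convenient to describe an idealized two-stage procedure first.
A \emph{template} of depth $d$ and size $\nu$ consists of:
\begin{itemize}
\item a finite-dimensional normed space $F_0$ with unit ball $\cK_0$, and $Q \in F_0^*$ of norm at most $1$;
\item a functional $\mu_u \in F_0^*$ for each binary word $u$ of length less than $d$;
\item a linear map $T_\om : F_0 \to \bR^\nu$ for each $\om \in \{0,1\}^d$.
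\end{itemize}
To $x \in \bR^d$ and $f \in F_0$, it associates a vector $y$ and a word $\om$ by the recursion
\begin{equation}
\label{Walk}
y_j = x_j + \mu_{\om_{<j}}(f), \qquad \om_j = \beta(y_j), \qquad j = 1,\ldots,d,
\end{equation}
where $\om_{<j} = \om_1 \cdots \om_{j-1}$.
The template has \emph{accuracy} $\rho$, a Borel function from $\bT^d$ to $(0,\infty)$,
if there are $\zeta>0$ and a Borel map $D$ such that
$$
|Q(f) - D(y,\tau)| \le \rho(x)
\qquad \mbox{whenever } x \in \bR^d, \ f \in \cK_0, \ \|\tau - T_\om f\|_1 \le \zeta .
$$
We always truncate $D$ to $[-1,1]$, so that the left-hand side never exceeds $2$.
The template is \emph{$(n,\gamma)$-ambiguous} if any $n$ of the maps $T_\om$, not necessarily distinct,
vanish at a common $f \in \cK_0$ with $Q(f) \ge \gamma$.

The next lemma makes each $\mu_u$ very faint and each $T_\om$ precise but expensive.
The expense is imposed by polynomial secret sharing, an idea of Shamir \cite{Sha}.

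\begin{lem}
\label{LemBuild}
Consider an $(n,\gamma)$-ambiguous template of depth $d$, size $\nu$, and accuracy $\rho$.
Suppose that $m \ge d+\nu$, that $(n+1)(m-d-\nu+1) > M$, and that the noise vectors in $\bR^m$ and $\bR^M$ have densities.
Then there is a finite-dimensional problem with a finite dictionary such that
$$
\ada_p(m) \le 2 \|\rho\|_{L_p} \qquad \mbox{and} \qquad \non_p(M) \ge \gamma/4 .
$$
If $F_0$ is a Hilbert space, then the model set is a Hilbert ball.
\end{lem}

\begin{proof}
Let $N = m-d$.
The space $F$ consists of the pairs $(f,z)$, where $f \in F_0$ and $z$ is a family of vectors $z_\om \in \bR^{N-\nu}$, $\om \in \{0,1\}^d$.
The quantity of interest is $Q(f)$.
Let $\Pi_\om$ be the polynomial of degree less than $N$ whose coefficients, by increasing degree, are $(z_\om,T_\om f)$.
With $\sigma,\eta>0$ to be chosen in this order, set
$$
\cK = \big\{ (f,z) : \|f\|^2 + \sigma^2 \|z\|_2^2 \le 1 \big\}.
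$$
The dictionary consists of the functionals $\eta \, \mu_u(f)$ and $\eta^{-1} \Pi_\om(l)$, $l = 1,\ldots,N$.

Consider a fixed list of $M$ such functionals.
Call $\om$ exposed if the list contains more than $N-\nu$ values of $\Pi_\om$.
At most $n$ words are exposed, so some $f \in \cK_0$ with $Q(f) \ge \gamma$ has $T_\om f = 0$ for all of them.
For exposed words, take $z_\om = 0$, so that $\Pi_\om = 0$.
For the other words, interpolation provides $z_\om$ such that $\Pi_\om$ vanishes at the listed points.
There are finitely many lists and $(f,z)$ does not depend on $\eta$.
We can thus fix $\sigma$ so that $\sigma \|z\|_2 \le 1$ for all lists, and then $\pm (f,z)/2 \in \cK$.
The noiseless observations $\pm v$ of these two elements tend to $0$ with $\eta$.
If $\pi_M$ is the density of the noise, every recovery map satisfies
\begin{align*}
\geor_p & \ge \frac12 \sum_{\pm} \int \Big| \pm \frac{Q(f)}{2} - \Delta(y) \Big| \, \pi_M(y \mp v) \, dy
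\ge \frac{\gamma}{2} \int \min\{ \pi_M(y-v), \pi_M(y+v) \} \, dy .
\end{align*}
By continuity of translations in $L_1$, this is at least $\gamma/4$ for all lists once $\eta$ is small.

The adaptive scheme uses a fixed offset $\theta \in [0,1]^d$.
At step $j \le d$, it observes $\eta \, \mu_{\om_{<j}}(f) + e_j$, divides by $\eta$, adds $\theta_j$, and applies $\beta$ to obtain $\om_j$.
This is the recursion \eqref{Walk} with $x_j = \theta_j + e_j/\eta$.
The average of $\bE[\rho(x)^p]$ over $\theta$ equals $\|\rho\|_{L_p}^p$,
so for each $\eta$ we can choose $\theta$ with $\bE[\rho(x)^p] \le \|\rho\|_{L_p}^p$.
The last $N$ steps observe $\eta^{-1} \Pi_\om(1),\ldots,\eta^{-1} \Pi_\om(N)$.
Interpolation gives $\tau$ with $\|\tau - T_\om f\|_1 \le A \eta \|e\|_2$, where $A$ depends only on $N$.
Returning $D(y,\tau)$, with $y$ as in \eqref{Walk}, we obtain
$$
\geor_p \le \|\rho\|_{L_p} + 2 \, \bP \big[ A \eta \|e\|_2 > \zeta \big]^{1/p},
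$$
which is at most $2 \|\rho\|_{L_p}$ for small $\eta$.
\end{proof}

When $d = \nu \le m/4$, the numerical hypotheses hold with $n=1$ and $M=m$.
Moreover, the dictionary $\cD = \{0\}$ gives a gain of $1$, so $m$ may be assumed large in all the lower bounds.

\begin{lem}
\label{LemHil}
If $e \in \bR^m$ has a density, then $\Gamma_p^{\rm Hil}(e) \ge c_p \, m^{1/2}$.
\end{lem}

\begin{proof}
Let $d = \nu = k = 100 \lfloor m/400 \rfloor$.
On the Euclidean space of pairs $f = (q,h) \in \bR \times \bR^k$, define
$$
Q(f) = q, \qquad \mu_u(f) = c_0 \sqrt{k} \, h_j \ \mbox{ for $u$ of length } j-1,
\qquad T_\om f = c_0 \big( \sqrt{k} \, h - q \om \big).
$$
The map $T_\om$ vanishes at $(1,\om/\sqrt{k})/\sqrt{2} \in \cK_0$, so the template is $(1,1/\sqrt{2})$-ambiguous.
For $f \in \cK_0$, condition \eqref{Budget} holds with $a = 0$ and $b = c_0 \sqrt{k} \, h$,
and $y - T_\om f = x + c_0 q \om$.
Take $\zeta = 1/(2\pi)$.
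Applied to $v = y - \tau$, Lemma \ref{LemPhase} gives $\hat t \in [-1/2,1/2]$ with $\tn{\hat t - c_0 q} \le \rho_k(x)$.
Since $|c_0 q| \le c_0$, this implies $|\hat t - c_0 q| \le 2 \rho_k(x)$.
The estimate $\hat t/c_0$ thus has accuracy $2 \rho_k/c_0$.
We conclude by \eqref{Tail} and Lemma \ref{LemBuild}.
\end{proof}

To gain another factor $m$, we work with signed measures $f \in \ell_1(\{0,1\}^d)$.
For a word $u$, let $f[u]$ be the sum of $f$ over all words beginning with $u$.
Given $\om$, let $a_j = f[\om_{\le j}]$ for $0 \le j \le d$, and let $z_j = a_{j-1} - a_j$.
Thus $z_j$ is the mass of the words that first differ from $\om$ at position $j$.
These sets of words are disjoint, so
\begin{equation}
\label{Tree}
\sum_{j=1}^d |z_j| \le \|f\|_1,
\qquad \mbox{and moreover} \qquad
f[\om_{<j} 1] = \om_j a_j + (1-\om_j) z_j .
\end{equation}

\begin{lem}
\label{LemTree}
If $e \in \bR^m$ has a density, then $\Gamma_p(e) \ge c_p \, m^{3/2}$.
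\end{lem}

\begin{proof}
Let $k = 100 \lfloor m/1600 \rfloor$ and $d = \nu = 4k$.
Take $F_0 = \ell_1(\{0,1\}^d)$ and let $Q(f)$ be the total mass of $f$.
Divide $\{1,\ldots,d\}$ into four consecutive segments of length $k$, and give them the scales
$$
L_i = (2/c_0) \, k^{-i/3}, \qquad i = 0,1,2,3.
$$
For $j$ in the $i$th segment and $u$ of length $j-1$, define
$$
\mu_u(f) = \frac{f[u1]}{L_i}, \qquad (T_\om f)_j = \frac{f[\om_{<j} 1] - \om_j Q(f)}{L_i}.
$$
The map $T_\om$ vanishes at the Dirac mass at $\om$, so the template is $(1,1)$-ambiguous.

Let $\|f\|_1 \le 1$.
By \eqref{Tree} and $2/L_i \le c_0 k$,
condition \eqref{Budget} holds on the $i$th segment for the sequences $a_j/L_i$ and $(1-\om_j) z_j/L_i$.
On this segment, $y - T_\om f = x + (Q(f)/L_i) \, \om$.
Let $\rho^{(i)}$ be the value of $\rho_k$ at the $i$th segment of $x$.
With $\zeta = 1/(2\pi)$, Lemma \ref{LemPhase} computes from $(y,\tau)$ numbers $\hat t_i$ such that
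$$
{\rm dist} \big( Q(f), \, L_i (\hat t_i + \bZ) \big) \le L_i \, \rho^{(i)}, \qquad i = 0,1,2,3.
$$
We combine them from coarse to fine, as is usual in phase unwrapping.
Set $q_{-1} = 0$, let $q_i$ be the point of $L_i(\hat t_i + \bZ)$ nearest to $q_{i-1}$ (the smaller one in case of a tie), and return $q_3$.

Suppose that $\rho^{(i)} \le k^{-1/3}/5$ for all $i$.
If $|q_{i-1} - Q(f)| \le L_i/5$, as is the case for $i=0$,
then the point of $L_i(\hat t_i + \bZ)$ nearest to $Q(f)$ lies within $2L_i/5$ of $q_{i-1}$, so it is $q_i$.
Hence $|q_i - Q(f)| \le L_i \rho^{(i)}$, which is at most $L_{i+1}/5$ when $i<3$.
By induction, $|q_3 - Q(f)| \le L_3 \rho^{(3)}$.
We can therefore take $\rho = L_3 \rho^{(3)}$ under the above supposition and $\rho = 2$ otherwise.
By \eqref{Tail},
$$
\|\rho\|_{L_p} \le C_p \, L_3 \, k^{-1/2} + C \exp(-c k^{1/3}/p) \le C_p \, k^{-3/2}.
$$
Lemma \ref{LemBuild} completes the proof.
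\end{proof}

Theorem \ref{ThmMain} is now established.
Its two examples use the fact that $m$ observations cannot pay for two of the maps $T_\om$.
A polynomial gain remains when nonadaptive schemes have a much larger budget.

\begin{thm}
\label{ThmMore}
Let $p \in [1,\infty)$ and $M \ge m \ge 2$, and suppose that the noise vectors in $\bR^m$ and $\bR^M$ have densities.
Then there is a problem for which $\non_p(M)>0$ and
$$
\non_p(M) \ge c_p \, \frac{m^2}{M \ln^2 m} \times \ada_p(m).
$$
\end{thm}

\begin{proof}
Let $\ell = \lceil \log_2 m \rceil$, $b = \lceil 16 (p+1) \ln m \rceil$, and $J = \lfloor m/(2 \ell b) \rfloor$.
We may assume that $J \ge 1$.
Set $d = J \ell b \le m/2$ and $\nu = 1$.
Divide $\{1,\ldots,d\}$ into $J$ consecutive windows,
and each window into $\ell$ groups of $b$ positions, with respective scales $2,1,\ldots,2^{2-\ell}$.
On $F_0 = \bR \times \ell_1(\{0,1\}^d)$, normed by $\max\{|q|,\|f\|_1\}$, let $Q(q,f) = q$.
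If $u$ has length $j-1$ and position $j$ has scale $L$, let $\mu_u(q,f) = f[u1]/L$.
Finally, let
$$
T_\om(q,f) = q - R_\om(f), \qquad \mbox{where} \qquad R_\om(f) = \frac1J \sum_{i=0}^{J-1} f[\om_{\le i \ell b}].
$$

\emph{Accuracy.}
By \eqref{Spread}, all groups of a uniform $x$ are spread except with probability at most $16 m^{-p}$.
Assume that they are, let $\|f\|_1 \le 1$, and let $y$ and $\om$ be given by \eqref{Walk}.
Consider the window that follows position $i \ell b$.
Write $a = a_{i \ell b}$ and let $U$ be the sum of the $|z_j|$ over this window.
We claim that
\begin{equation}
\label{Window}
|a| \le 1/m + 16 \, U .
\end{equation}
If not, then $1/m < |a| \le 1$, so some scale $L$ satisfies $1/4 \le |a|/L \le 1/2$, and $U \le L/32$.
The group with this scale contains some $j$ with $\tn{x_j + a/L} \le 1/16$, and hence $\tn{x_j} \ge 3/16$.
If $\om_j = 1$, then $\tn{y_j} = \tn{x_j + a_j/L} \le 3/32$.
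If $\om_j = 0$, then $\tn{y_j} = \tn{x_j + z_j/L} \ge 5/32$.
Both contradict $\om_j = \beta(y_j)$, which proves \eqref{Window}.
Averaging over the windows and using \eqref{Tree} gives $|R_\om(f)| \le 17/J$.
With $\zeta = 1/J$, the estimate $\tau$ is then within $18/J$ of $q$.
So the template has an accuracy $\rho$ with $\|\rho\|_{L_p} \le C_p \ln^2(m)/m$.

\emph{Ambiguity.}
We can write $R_\om(f) = \sum_{\om'} G(\om,\om') f(\om')$,
where $G(\om,\om') \in [0,1]$ is a nondecreasing function of the length of the common prefix of $\om$ and $\om'$,
and $G(\om,\om) = 1$.
Given a nonempty set $\Omega$ of at most $n$ words,
let $f$ minimize $\sum_{\om,\om'} G(\om,\om') f(\om) f(\om')$ among probability measures on $\Omega$, and let $q$ be the minimum.
The diagonal terms show that $q \ge 1/n$, and clearly $q \le 1$.
The optimality conditions give $R_\om(f) \ge q$ on $\Omega$, with equality on the support of $f$.
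For $\om \in \Omega$, choose $\om'$ in this support having the longest common prefix with $\om$.
Then $G(\om,\om'') \le G(\om',\om'')$ for all $\om''$ in the support, so $R_\om(f) \le R_{\om'}(f) = q$.
Thus $T_\om(q,f) = 0$ for all $\om \in \Omega$, and the template is $(n,1/n)$-ambiguous.

Since $m - d \ge m/2$, Lemma \ref{LemBuild} applies with $n = \lceil 2M/m \rceil \le 3M/m$.
It gives $\non_p(M) \ge m/(12M)$ and $\ada_p(m) \le C_p \ln^2(m)/m$.
\end{proof}

\begin{rk}
The upper bound of Theorem \ref{ThmMain} has no counterpart for $\gese_p$, as Plaskota's mechanism \cite{Pla} shows.
Let $m=2$, let $\cK = \{ (q,f) \in \bR \times \bR^N : |q| \le 1, \|f\|_1 \le 1 \}$ and $Q(q,f) = q$,
and let $\cD$ consist of $0$ and the functionals $\eta^{-1}(q - f_i)$.
Any two of these vanish at a common element of $\cK$ with $q = 1/2$, so fixed observations give $\gese_p \ge 1/2$.
An adaptive scheme can observe the zero functional, turn $e_1$ into a uniformly distributed index $i$,
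and then observe $\eta^{-1}(q-f_i)$.
This gives $\gese_p \le N^{-1/p} + O(\eta)$, which is arbitrarily small.
\end{rk}

\begin{rk}
We have not used the near-optimality of linear maps stated in \cite[Theorem 10]{FP}.
For general log-concave noise, the constant there has to depend on $m$.
Indeed, take $\cK = \bR$, $Q(f) = f$, $\La f = (f,\ldots,f)$, and $e$ uniform on $[-1,1]^m$.
The classical midrange estimator has $\geor_p \le C_p/m$, while every linear map has $\geor_p \ge c/\sqrt{m}$.
(In the proof of \cite[Lemma 12]{FP}, conditioning on $e_\perp$ may reduce the variance of $\xi$.
The Gaussian case is unaffected.)
This effect plays no part in our lower bounds, which hold against all recovery maps.
\end{rk}

\begin{rk}
The extremal problems above depend on $m$ and on the noise,
and their dictionaries contain functionals of very different norms.
We make no claim about particular classical problems, such as quadrature on Sobolev balls.
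We also leave open the exact order of the maximal gain against $M = 2m$ nonadaptive observations.
For independent standard Gaussian errors,
Theorems \ref{ThmMain} and \ref{ThmMore} place it between $m/\ln^2 m$ and $m^{3/2}$.
\end{rk}

\begin{thebibliography}{99}

\bibitem{Bak}
N. S. Bakhvalov.
{\em On the optimality of linear methods for operator approximation in convex classes of functions.}
USSR Computational Mathematics and Mathematical Physics 11 (1971): 244--249.

\bibitem{BL}
H. J. Brascamp and E. H. Lieb.
{\em On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation.}
Journal of Functional Analysis 22 (1976): 366--389.

\bibitem{Don}
D. L. Donoho.
{\em Statistical estimation and optimal recovery.}
The Annals of Statistics 22.1 (1994): 238--270.

\bibitem{EGT}
A. Eskenazis, A. Giannopoulos, and N. Tziotziou.
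{\em Functional perimeter and the dimensional Brunn--Minkowski inequality for log-concave measures.}
arXiv:2605.02747 (2026).

\bibitem{FP}
S. Foucart and G. Paouris.
{\em Near-optimal estimation of linear functionals with log-concave observation errors.}
arXiv:2301.07228 (2023).

\bibitem{Hei}
S. Heinrich.
{\em Randomized complexity of mean computation and the adaption problem.}
Journal of Complexity 85 (2024).

\bibitem{Kec}
A. S. Kechris.
Classical Descriptive Set Theory.
Springer, 1995.

\bibitem{KieWol}
J. Kiefer and J. Wolfowitz.
{\em Optimum designs in regression problems.}
The Annals of Mathematical Statistics 30 (1959): 271--294.

\bibitem{KNU}
D. Krieg, E. Novak, and M. Ullrich.
{\em On the power of adaption and randomization.}
Forum of Mathematics, Sigma 13 (2025): e152.

\bibitem{KW}
R. J. Kunsch and M. Wnuk.
{\em Uniform approximation of vectors using adaptive randomized information.}
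arXiv:2408.01098 (2024).

\bibitem{Pla}
L. Plaskota.
{\em How to benefit from noise.}
Journal of Complexity 12 (1996): 175--184.

\bibitem{PlaBook}
L. Plaskota.
Noisy Information and Computational Complexity.
Cambridge University Press, 1996.

\bibitem{Sha}
A. Shamir.
{\em How to share a secret.}
Communications of the ACM 22.11 (1979): 612--613.

\end{thebibliography}
\end{document}
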